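# A Short Proof of the Dual Characterization of Subtransversality for Convex-Composite Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wei, Théra and Yao characterized subtransversality of convex-composite sets in Asplund spaces by the strong CHIP and property (G), for both Fréchet and limiting normal cones. We give a short direct proof, valid in all Banach spaces. It rests on one elementary penalization lemma. It uses no chain rule for normal cones and no weak\* sequential compactness, and it does not assume the convex case. As an application of the same lemma, we shorten the proof of their characterization of Asplund spaces.

## 1 Introduction and preliminary material

### 1.1 Definitions and notation

Throughout, $X$ and $Y$ are real Banach spaces. We write $B(x,r)$ for an open ball, $B_{X^*}$ for the closed dual unit ball, and $d(x,S)$ for the distance from $x$ to $S$. Inequalities between functions on $X$, including elements of $X^*$, are meant pointwise.

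Let $a\in S\subseteq X$ and $\varepsilon\ge0$. The set $\hat N_\varepsilon(S,a)$ of *$\varepsilon$-normals* consists of all $x^*\in X^*$ such that
$$\langle x^*,h\rangle\le\varepsilon\|h\|+o(\|h\|)\quad\text{as }h\to0\text{ with }a+h\in S.$$
The *Fréchet normal cone* is the convex cone $\hat N(S,a):=\hat N_0(S,a)$. The *limiting normal cone* $N(S,a)$ consists of the weak\* limits of sequences $x_k^*\in\hat N_{\varepsilon_k}(S,a_k)$, where $a_k\to a$ in $S$ and $\varepsilon_k\downarrow0$. It contains $\hat N(S,a)$.

Let $A_1,\dots,A_m$ be closed sets with nonempty intersection $A$.

**Subtransversality.** The collection $\{A_1,\dots,A_m\}$ is *subtransversal* at $\bar x\in A$ if, for some $\sigma,\delta>0$,
$$d(x,A)\le\sigma\sum_{i=1}^m d(x,A_i)\qquad\forall x\in B(\bar x,\delta).\tag{1.1}$$

**Strong CHIP.** The collection has the *strong Fréchet CHIP* (conical hull intersection property) at $a\in A$ if $\hat N(A,a)\subseteq\sum_i\hat N(A_i,a)$. Replacing $\hat N$ by $N$ defines the *strong limiting CHIP*.

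**Property (G).** Cones $P_1,\dots,P_m\subseteq X^*$ have *property (G) with constant $\tau$* if
$$\Big(\sum_iP_i\Big)\cap B_{X^*}\subseteq\tau\sum_i(P_i\cap B_{X^*}).$$

### 1.2 A brief survey of earlier work

For convex sets, the link between these notions was developed in [1, 10], among other papers. The following local form is recalled in [12].

**Theorem A.** *Finitely many closed convex sets are subtransversal at a common point $\bar x$ exactly when, at all common points near $\bar x$, they have the strong CHIP and their normal cones have property (G) with a fixed constant.*

Zheng and Ng [14] extended such characterizations to subsmooth sets by means of an approximate projection theorem. Zheng, Wei and Yao [15] treated infinite collections.

The main theorem of Wei, Théra and Yao [12, Theorem 3.4] extends Theorem A to sets $A_i=f^{-1}(C_i)$ in Asplund spaces, where the $C_i$ are convex and $\nabla f(\bar x)$ is onto. Their proof transports each condition to the sets $C_i$ and then invokes Theorem A. Besides Theorem A and the Lyusternik–Graves theorem, it needs:

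- a transfer theorem for subtransversality [15, Corollary 4.2];
- an inverse-image formula for Fréchet normals [9, Corollary 1.15];
- uniform estimates for the adjoints $\nabla f(x)^*$ [12, Lemma 3.1];
- weak\* sequential compactness of $B_{Y^*}$.

An analogue for multifunctions, again in Asplund spaces, appears in [13]. Related primal criteria are given in [11].

We use neither Theorem A nor these four results. Instead, we compare $d(a+h,A_i)$ with the convex function $h\mapsto d(f(a)+\nabla f(a)h,C_i)$ and derive every implication from this comparison.

The ingredients have well-known sources. Lemma 2.1 is a first-order variant of Clarke's exact penalization [4, Proposition 2.4.3]. Linearizing inside a distance function is standard in convex-composite optimization; see Burke [3]. Taking a normal at an approximate nearest point and absorbing a small error follows Zheng and Ng [14]. Here that normal comes from convex separation, so subsmoothness and nonconvex subdifferential calculus are not needed.

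### 1.3 Organization of the paper

Section 2 states the classical tools and proves the penalization lemma. Section 3 proves the main theorem. Section 4, which is independent of Section 3, treats the characterization of Asplund spaces in [12, Theorem 3.2]. Section 5 concludes.

## 2 Preliminaries

Apart from the uniform boundedness principle, the main proof uses three textbook facts.

**Lyusternik–Graves theorem** [9, Theorem 1.57]. *If $f:X\to Y$ is continuously differentiable and $\nabla f(\bar x)$ is onto, there is $K>0$ such that $d(x,f^{-1}(y))\le K\|f(x)-y\|$ for all $(x,y)$ near $(\bar x,f(\bar x))$.*

**Ekeland's principle** [6]. *Let $S\subseteq X$ be closed, $\psi:S\to[0,\infty)$ continuous, $u_0\in S$ and $\lambda>0$. There is $a\in S$ with $\psi(a)\le\psi(u_0)$ and $\psi(a)\le\psi(u)+\lambda\|u-a\|$ for all $u\in S$.*

**Sandwich theorem.** *Let $-\varphi,q_1,\dots,q_n:X\to\mathbb R$ be continuous convex functions vanishing at $0$, with $\varphi\le\sum_jq_j$. There are $x_j^*\in X^*$ with $x_j^*\le q_j$ and $\varphi\le\sum_jx_j^*$.*

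The last statement is the sum rule of convex analysis applied to $0\in\partial(-\varphi+\sum_jq_j)(0)$. When $\varphi$ is linear, its conclusion forces $\varphi=\sum_jx_j^*$.

We also note that, for $a\in S$,
$$d(x,S)=\inf\{\|x-u\|:\ u\in S,\ \|u-a\|\le2\|x-a\|\},\tag{2.1}$$
because the omitted points are farther from $x$ than $a$ is.

The next lemma turns an infinitesimal inequality on a set into an exact inequality on the whole space.

**Lemma 2.1.** *Let $a\in S\subseteq X$ and $\varepsilon\ge0$. Let $\varphi:X\to\mathbb R$ be concave and $L$-Lipschitz, with $\varphi(0)=0$ and*
$$\varphi(h)\le\varepsilon\|h\|+o(\|h\|)\quad\text{as }h\to0\text{ with }a+h\in S.$$
*Then*
$$\varphi(h)\le L\,d(a+h,S)+2\varepsilon\|h\|+o(\|h\|)\quad\text{as }h\to0\text{ in }X.\tag{2.2}$$
*If, moreover, $q:X\to\mathbb R$ is convex, $q(0)=0$ and $d(a+h,S)\le q(h)+o(\|h\|)$ as $h\to0$, then*
$$\varphi(h)\le Lq(h)+2\varepsilon\|h\|\qquad\forall h\in X.\tag{2.3}$$

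**Proof.** Fix $\varepsilon'>\varepsilon$. If $h$ is small, $a+k\in S$ and $\|k\|\le2\|h\|$, then
$$\varphi(h)\le L\|h-k\|+\varphi(k)\le L\|h-k\|+2\varepsilon'\|h\|.$$
Taking the infimum over $k$ and using (2.1) gives (2.2).

Now fix any $h\in X$. By concavity of $\varphi$, (2.2) and convexity of $q$,
$$t\varphi(h)\le\varphi(th)\le tLq(h)+2t\varepsilon\|h\|+o(t)\quad\text{as }t\downarrow0.$$
Dividing by $t$ and passing to the limit gives (2.3). $\square$

## 3 Subtransversality and Strong CHIP of Convex-Composite Sets in a Banach Space

In this section $f:X\to Y$ is continuously differentiable, $C_1,\dots,C_m\subseteq Y$ are closed and convex, and $C_0:=\bigcap_{i=1}^mC_i$. Put $A_i:=f^{-1}(C_i)$ for $0\le i\le m$, so that $A_0=A:=\bigcap_{i=1}^mA_i$. We fix $\bar x\in A$ with $\nabla f(\bar x)$ onto. All sums run over $1\le i\le m$.

There are $K>0$ and an open ball $U$ centered at $\bar x$ on which $\|\nabla f\|\le K$ and
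$$d(x,A_i)\le K\,d(f(x),C_i),\qquad d(f(x),C_i)\le K\,d(x,A_i)\qquad(0\le i\le m).\tag{3.1}$$
Indeed, take $K>\|\nabla f(\bar x)\|$ as in the Lyusternik–Graves theorem. For $x$ near $\bar x$, $y\in C_i$ near $f(\bar x)$ and $u\in A_i$ near $\bar x$, we have
$$d(x,A_i)\le d(x,f^{-1}(y))\le K\|f(x)-y\|,\qquad d(f(x),C_i)\le\|f(x)-f(u)\|\le K\|x-u\|.$$
By (2.1), taking infima over such $y$ and $u$ gives (3.1) on a small enough ball.

Define
$$p_i(a,h):=d\big(f(a)+\nabla f(a)h,\,C_i\big),\qquad R(a,h):=\|f(a+h)-f(a)-\nabla f(a)h\|.$$
The function $p_i$ is continuous, it is convex in $h$, and $p_i(a,0)=0$ for $a\in A_i$. For fixed $a$ we have $R(a,h)=o(\|h\|)$. Since $d(\cdot,C_i)$ is $1$-Lipschitz, (3.1) gives, whenever $a+h\in U$,
$$d(a+h,A_i)\le Kp_i(a,h)+KR(a,h),\tag{3.2}$$
$$p_i(a,h)\le K\,d(a+h,A_i)+R(a,h).\tag{3.3}$$

These two inequalities identify the normals to $A_i$.

**Lemma 3.1.** *Let $0\le i\le m$, $a\in A_i\cap U$ and $x^*\in X^*$.*

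(a) *If $x^*\le c\,p_i(a,\cdot)$ with $c\ge0$, then $x^*\in\hat N(A_i,a)$ and $\|x^*\|\le cK$.*

(b) *If $x^*\in\hat N_\varepsilon(A_i,a)$, then $x^*\le K\|x^*\|\,p_i(a,\cdot)+2\varepsilon\|\cdot\|$.*

(c) *$N(A_i,a)=\hat N(A_i,a)$.*

**Proof.** (a) By (3.3), $p_i(a,h)=o(\|h\|)$ as $h\to0$ with $a+h\in A_i$. Also $p_i(a,h)\le\|\nabla f(a)h\|\le K\|h\|$ for all $h$.

(b) By (3.2), Lemma 2.1 applies with $S=A_i$, $\varphi=x^*$ and $q=Kp_i(a,\cdot)$.

(c) Let $x_k^*\in\hat N_{\varepsilon_k}(A_i,a_k)$ converge weak\* to $x^*$, where $a_k\to a$ in $A_i$ and $\varepsilon_k\downarrow0$. By uniform boundedness, $M:=\sup_k\|x_k^*\|<\infty$. For large $k$, (b) gives $x_k^*\le KMp_i(a_k,\cdot)+2\varepsilon_k\|\cdot\|$. In the pointwise limit, $x^*\le KMp_i(a,\cdot)$, and (a) applies. $\square$

We can now prove [12, Theorem 3.4], with no Asplund assumption on $X$ or $Y$.

**Theorem 3.1.** *Under the assumptions of this section, the three conditions below are equivalent.*

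(i) *$\{A_1,\dots,A_m\}$ is subtransversal at $\bar x$.*

(ii) *For some $\tau,\delta>0$ and every $a\in A\cap B(\bar x,\delta)$, the collection has the strong Fréchet CHIP at $a$, and the cones $\hat N(A_1,a),\dots,\hat N(A_m,a)$ have property (G) with constant $\tau$.*

(iii) *For some $\tau,\delta>0$ and every $a\in A\cap B(\bar x,\delta)$, the collection has the strong limiting CHIP at $a$, and the cones $N(A_1,a),\dots,N(A_m,a)$ have property (G) with constant $\tau$.*

**Proof.** We may always shrink $\delta$ so that $B(\bar x,\delta)\subseteq U$. Then (ii)$\Leftrightarrow$(iii) follows from Lemma 3.1(c).

The inclusion $\sum_i\hat N(A_i,a)\subseteq\hat N(A,a)$ always holds. Hence the requirement at $a$ in (ii) says exactly that every $x^*\in\hat N(A,a)$ can be written as
$$x^*=\sum_ix_i^*,\qquad x_i^*\in\hat N(A_i,a),\qquad\|x_i^*\|\le\tau\|x^*\|.\tag{3.4}$$

(i)$\Rightarrow$(ii): Assume (1.1), and let $a\in A\cap B(\bar x,\delta)$ and $x^*\in\hat N(A,a)$. By (1.1) and (3.2),
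$$d(a+h,A)\le\sigma K\sum_ip_i(a,h)+o(\|h\|).$$
Lemma 2.1 gives $x^*\le\sigma K\|x^*\|\sum_ip_i(a,\cdot)$. By the sandwich theorem, $x^*=\sum_ix_i^*$ with $x_i^*\le\sigma K\|x^*\|\,p_i(a,\cdot)$. Lemma 3.1(a) now yields (3.4) with $\tau=\sigma K^2$.

(ii)$\Rightarrow$(i): By continuity of $\nabla f$ and the mean value inequality, we may shrink $\delta$ so that
$$R(a,x-a)\le\frac{\|x-a\|}{6m\tau K}\qquad\forall a,x\in B(\bar x,\delta).\tag{3.5}$$
Let $x\in B(\bar x,\delta/2)$. Ekeland's principle, applied to $\|x-\cdot\|$ on $A$, gives $a\in A$ with $\|x-a\|\le\|x-\bar x\|$ and
$$\|x-a\|\le\|x-u\|+\tfrac12\|u-a\|\qquad\forall u\in A.\tag{3.6}$$
In particular, $a\in B(\bar x,\delta)$. Put $v:=x-a$ and
$$\varphi(h):=2\|v\|-2\|v-h\|-\|h\|.$$
This function is concave and $3$-Lipschitz, with $\varphi(0)=0$ and $\varphi(v)=\|v\|$. By (3.6), $\varphi(h)\le0$ whenever $a+h\in A$. Lemma 2.1 and (3.2) therefore give $\varphi\le3Kp_0(a,\cdot)$, and the sandwich theorem provides $x^*\in X^*$ with
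$$\varphi\le x^*\le3Kp_0(a,\cdot).$$
The left inequality gives $\langle x^*,v\rangle\ge\|v\|$. It also gives $\|x^*\|\le3$, since $\varphi\ge-3\|\cdot\|$. The right inequality gives $x^*\in\hat N(A,a)$, by Lemma 3.1(a).

Decompose $x^*$ as in (3.4). Using Lemma 3.1(b), and then (3.3) and (3.5), we obtain
$$\|v\|\le\sum_i\langle x_i^*,v\rangle\le3\tau K\sum_ip_i(a,v)\le3\tau K^2\sum_id(x,A_i)+\tfrac12\|v\|.$$
Hence $d(x,A)\le\|v\|\le6\tau K^2\sum_id(x,A_i)$. $\square$

**Remark 3.1.** (a) When $f$ is the identity, we may take $K=1$, we have $R=0$, and the argument proves Theorem A.

(b) Surjectivity of $\nabla f(\bar x)$ was used only to obtain the first inequality in (3.1). Theorem 3.1 therefore holds whenever that inequality is valid near $\bar x$ for $0\le i\le m$. By Robinson's stability theorem [2, Theorem 2.87] and the inclusions $C_0\subseteq C_i$, it is enough to assume
$$0\in\operatorname{int}\big(f(\bar x)+\nabla f(\bar x)X-C_0\big).$$

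## 4 Application to the Characterization of Asplund Spaces

We now turn to arbitrary closed sets and reprove [12, Theorem 3.2]. As in [12], the Asplund property enters through two known theorems, which we quote.

**Fabian's fuzzy sum rule** (a special case; see [7] and [9, Theorem 2.33]). *Let $P$ be a closed subset of an Asplund space $Z$, let $\bar z\in P$, and let $g:Z\to\mathbb R$ be convex and Lipschitz. Suppose that $g(z)\ge g(\bar z)-o(\|z-\bar z\|)$ as $z\to\bar z$ in $P$. For every $\varepsilon>0$ there are $z\in P\cap B(\bar z,\varepsilon)$, $w\in Z$, $z^*\in\hat N(P,z)$ and $w^*\in\partial g(w)$ with $\|z^*+w^*\|\le\varepsilon$.*

**Renorming theorem** [5, Theorem I.5.3]. *A Banach space that is not Asplund has an equivalent norm that is nowhere Fréchet differentiable.*

The use of such norms to produce sets without nonzero Fréchet normals comes from Fabian and Mordukhovich [8]. We replace the epigraph construction used in [12] by the exterior of the unit ball.

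**Theorem 4.1.** *For a Banach space $X$, the three conditions below are equivalent.*

(i) *$X$ is Asplund.*

(ii) *Whenever closed sets $A_1,\dots,A_m$ are subtransversal at $\bar x\in A:=\bigcap_iA_i$, there is $\delta>0$ such that, for all $x\in A\cap B(\bar x,\delta)$ and $\varepsilon>0$,*
$$\hat N(A,x)\subseteq\bigcup\Big\{\sum_i\hat N(A_i,x_i):\ x_i\in A_i\cap B(x,\varepsilon)\Big\}+\varepsilon B_{X^*}.\tag{4.1}$$

(iii) *For every such collection, (4.1) holds at $x=\bar x$ for all $\varepsilon>0$.*

**Proof.** (i)$\Rightarrow$(ii): Assume (1.1), and let $x\in A\cap B(\bar x,\delta)$ and $x^*\in\hat N(A,x)$. On the Asplund space $X^m$, with the maximum norm, put
$$g(u_1,\dots,u_m):=\sigma\|x^*\|\sum_i\|u_1-u_i\|-\langle x^*,u_1-x\rangle.$$
On $P:=A_1\times\dots\times A_m$, for $u_1$ near $x$, (1.1) and (2.2) give
$$g(u_1,\dots,u_m)\ge\|x^*\|\,d(u_1,A)-\langle x^*,u_1-x\rangle\ge-o(\|u_1-x\|).$$
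The fuzzy sum rule at $(x,\dots,x)$ thus provides $x_i\in A_i\cap B(x,\varepsilon)$, $x_i^*\in\hat N(A_i,x_i)$ and $(w_i^*)\in\partial g(w)$ with $\sum_i\|x_i^*+w_i^*\|\le\varepsilon$. Since $g(w+(h,\dots,h))=g(w)-\langle x^*,h\rangle$ for all $h$, we have $\sum_iw_i^*=-x^*$. Hence $\|x^*-\sum_ix_i^*\|\le\varepsilon$.

(ii)$\Rightarrow$(iii): Take $x=\bar x$.

(iii)$\Rightarrow$(i): We may assume $X\ne\{0\}$. Condition (iii) is unchanged by equivalent renorming, so it suffices to show that the norm is Fréchet differentiable somewhere.

Fix a unit vector $\bar x$ and put
$$A_1:=\{u:\|u\|\ge1\},\qquad A_2:=\{t\bar x:0\le t\le1\}.$$
Then $A=\{\bar x\}$ and $\hat N(A,\bar x)=X^*$. For $u\in A_1$ and $t\in[0,1]$ we have $1-t\le\|u-t\bar x\|$, so every $x\in X$ satisfies
$$\|x-\bar x\|\le\|x-t\bar x\|+(1-t)\le\|x-u\|+2\|x-t\bar x\|.$$
Thus the pair is subtransversal at $\bar x$.

Choose $x^*$ with $\langle x^*,\bar x\rangle=-1$. By (iii), there are $x_i\in A_i\cap B(\bar x,\frac12)$ and $x_i^*\in\hat N(A_i,x_i)$ with $\|x^*-x_1^*-x_2^*\|\le\frac12$. Since $x_2-t\bar x\in A_2$ for small $t>0$, we have $\langle x_2^*,\bar x\rangle\ge0$. Hence $x_1^*\ne0$, which forces $\|x_1\|=1$.

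Take $e^*$ with $\|e^*\|=\langle e^*,x_1\rangle=1$. The half-space $\{e^*\ge1\}$ lies in $A_1$ and has $x_1$ on its boundary. So $x_1^*$ is a positive multiple of $-e^*$, and $-e^*\in\hat N(A_1,x_1)$. For small $h$, the point $u:=(x_1+h)/\|x_1+h\|$ belongs to $A_1$ and satisfies $\|u-x_1\|\le2\|h\|$. Consequently,
$$0\le\|x_1+h\|-1-\langle e^*,h\rangle=\|x_1+h\|\,\langle-e^*,u-x_1\rangle\le o(\|h\|).$$
The norm is therefore Fréchet differentiable at $x_1$. $\square$

## 5 Conclusions

For convex-composite sets, the equivalence between subtransversality and the strong CHIP with a uniform property (G) follows from the distance estimates (3.1) and Lemma 2.1. Applied to a Fréchet normal, the lemma gives necessity. Applied to the concave function supplied by Ekeland's principle, it gives sufficiency. Applied to $\varepsilon$-normals, it shows that the limiting and Fréchet cones agree. None of these steps needs the Asplund property, and the convex theorem is obtained along the way.
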